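# A Short Proof of the Least Commitment Theorem for Isopignistic Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite frame, the belief functions with a prescribed pignistic probability have a unique least committed member, both for the commonality ordering and for expected cardinality, and this member is consonant. A short proof of this result of Dubois, Prade and Smets is given. Each mass is divided by the size of its focal set, and the resulting shares are summed over the supersets of an event. The consonant solution maximizes every such sum, and commonality and expected cardinality are obtained by adding these sums. The proof uses only the definitions. It allows ties, zero probabilities and competitors with mass on the empty set.

## 1 Introduction

In the transferable belief model (Smets & Kennes, 1994), an agent's beliefs are described by a belief function, and the agent bets according to a probability derived from it, the pignistic probability. Different beliefs can lead to the same bets. An observer who sees only the bets must therefore choose among them, and caution suggests choosing the least informative.

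Dubois, Prade and Smets (2001), hereafter DPS, found that on a finite frame this choice is a possibility measure. This gives numerical degrees of possibility a meaning in terms of bets. Their result has two forms, one for the commonality ordering (DPS Theorem 2.2) and one for expected cardinality (DPS Theorem 2.3). They treat the first by a descending induction, which as written only rules out a less committed competitor. For the second they sketch a comparison of the coefficients of two linear forms in the masses. The closest later work is their journal article (Dubois, Prade, & Smets, 2008), which develops the comparison of coefficients.

The aim of this paper is to obtain both forms, including uniqueness and the comparison with every competitor, from one observation: an event has no more supersets than any one of its elements has. There is no induction and no coefficient to estimate. The formula for the optimal possibility distribution is a by-product of the proof.

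Section 2 contains the definitions, the complete proof and a comparison with earlier arguments. Section 3 is a remark on a separate statement of DPS about the minimum rule.

## 2 Least committed beliefs

### 2.1 Belief functions and bets

Let $\Omega$ be a set with $n\ge1$ elements. A *basic belief assignment* (bba) is a function $m\ge 0$ on the subsets of $\Omega$ whose values add up to 1. Its *focal sets* are the sets of positive mass. It is *normalized* if $m(\emptyset)=0$, and *consonant* if its focal sets are nested. Consonant bba's are those whose plausibility function $pl(B)=\sum_{A\cap B\neq\emptyset}m(A)$ is a possibility measure (Shafer, 1976). This fact is needed only to interpret the result.

When $m(\emptyset)<1$, the *pignistic probability* of $m$ is

$$
BetP(\omega)=\frac{1}{1-m(\emptyset)}\sum_{A\ni\omega}\frac{m(A)}{|A|}.
$$

For a probability distribution $p$ on $\Omega$, let $\mathrm{Iso}(p)$ be the set of bba's, normalized or not, with $BetP=p$. Its members are called *isopignistic*.

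### 2.2 Least commitment

A bba carries little information when its focal sets are large. This is measured by the *commonality function* and by the *expected cardinality*:

$$
q(B)=\sum_{A\supseteq B}m(A),\qquad I(m)=\sum_{A\subseteq\Omega}|A|\,m(A)=\sum_{\omega\in\Omega}q(\{\omega\}).
$$

A member of $\mathrm{Iso}(p)$ is *$q$-least committed* if its commonality function is at least that of every other member, at every event.

### 2.3 Pignistic shares

The pignistic transformation gives each element of a focal set $A$ the share $m(A)/|A|$. We add these shares in the way that commonality adds masses. For nonempty $B$, put

$$
r(B)=\sum_{A\supseteq B}\frac{m(A)}{|A|}.
$$

On singletons this is $r(\{\omega\})=(1-m(\emptyset))\,BetP(\omega)$. Moreover,

$$
q(B)=\sum_{\omega\in\Omega}r(B\cup\{\omega\}), \tag{1}
$$

because the share of a set $A\supseteq B$ occurs on the right once for each $\omega\in A$, that is, $|A|$ times.

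The ingredients of $r$ are familiar from game theory. The shares are Harsanyi's (1963) dividends per player, and they are the terms of the potential of Hart and Mas-Colell (1989). On pairs, $r$ gives the balanced contributions of Myerson (1980). Zhou, Cui, Li, Pedrycz and Deng (2026) use a related sum, with denominator $\binom{|A|}{|B|}$, to decompose belief functions. No result from these works is used below.

### 2.4 The consonant solution

By (1), it is enough to make $r$ as large as possible. Its value at an event cannot exceed the smallest pignistic probability in that event, and nested focal sets reach this bound. This is the idea behind Fréchet's (1935) upper bound for the probability of an intersection, applied here to shares.

More formally, label the elements of $\Omega$ so that the numbers $p_i=p(\omega_i)$ satisfy $p_1\ge\dots\ge p_n$, breaking ties arbitrarily. Put $p_{n+1}=0$ and $A_i=\{\omega_1,\dots,\omega_i\}$. Define

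$$
\hat m(A_i)=i\,(p_i-p_{i+1})\qquad(1\le i\le n),
$$

and let $\hat m$ vanish on all other sets. Write $\hat q$ and $\hat r$ for the associated functions.

**Theorem 2.1** (DPS Theorem 2.2). *Let $p$ be a probability distribution on a finite set $\Omega$. Then $\hat m$ is a normalized consonant member of $\mathrm{Iso}(p)$, and every $m\in\mathrm{Iso}(p)$ satisfies $q(B)\le\hat q(B)$ for all $B\subseteq\Omega$.*

**Proof.** The masses of $\hat m$ are nonnegative, lie on nested nonempty sets, and add up to $\sum_i p_i=1$.

Let $B$ be nonempty, and let $\omega_k$ be its element of largest index. Since $A_i\supseteq B$ exactly when $i\ge k$,

$$
\hat r(B)=\sum_{i\ge k}(p_i-p_{i+1})=p_k .
$$

The case $B=\{\omega_k\}$ shows that $\hat m\in\mathrm{Iso}(p)$. Every superset of $B$ contains $\omega_k$, so for any $m\in\mathrm{Iso}(p)$,

$$
r(B)\;\le\; r(\{\omega_k\})\;\le\; p_k\;=\;\hat r(B). \tag{2}
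$$

Thus $r\le\hat r$, and (1) gives $q\le\hat q$ on nonempty sets. At $\emptyset$ both functions equal 1. □

For singletons, (1) and the value of $\hat r$ give the possibility distribution of $\hat m$:

$$
\pi(\omega)=\hat q(\{\omega\})=\sum_{\omega'\in\Omega}\min\bigl(p(\omega),p(\omega')\bigr).
$$

This is the probability–possibility transformation of Dubois and Prade (1983).

The second form of the result, and all the uniqueness statements, follow by asking when (2) is an equality.

**Theorem 2.2** (DPS Theorem 2.3, with uniqueness). *Let $p$ be a probability distribution on a finite set $\Omega$. Every $m\in\mathrm{Iso}(p)$ satisfies $I(m)\le I(\hat m)$, with equality only if $m=\hat m$. Moreover, $\hat m$ is the only $q$-least committed member of $\mathrm{Iso}(p)$, and its only normalized consonant member.*

**Proof.** By (1),

$$
I(m)=\sum_{i=1}^n\sum_{k=1}^n r(\{\omega_i,\omega_k\}).
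$$

So (2) gives $I(m)\le I(\hat m)$, with equality exactly when

$$
r(\{\omega_i,\omega_k\})=r(\{\omega_k\})=p_k\qquad\text{for all } i\le k. \tag{3}
$$

Assume (3). Its first equality says that a focal set containing $\omega_k$ contains every earlier $\omega_i$. Hence each nonempty focal set is one of $A_1,\dots,A_n$. The second equality then reads $\sum_{j\ge k}m(A_j)/j=p_k$, and taking differences gives $m(A_k)=\hat m(A_k)$ for all $k$. These masses add up to 1, so $m=\hat m$.

If $m$ is $q$-least committed, then $q\ge\hat q$. Hence $I(m)\ge I(\hat m)$, and $m=\hat m$.

Finally, let $m$ be normalized and consonant, so that $r(\{\omega_k\})=p_k$ for all $k$. By nesting, the family of focal sets containing $\omega_i$ either includes, or is included in, the family of those containing $\omega_k$. Hence $r(\{\omega_i,\omega_k\})=\min(p_i,p_k)$. This is (3), so again $m=\hat m$. □

The word "normalized" is needed in the last assertion, since moving a fixed fraction of every mass of $\hat m$ to $\emptyset$ preserves both consonance and $BetP$.

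### 2.5 Earlier proofs

The method of coefficients is sketched in DPS and carried out in Dubois, Prade and Smets (2008). The following outline of the latter is from memory and has not been checked against the printed text. One first establishes the closed forms

$$
\pi(\omega_k)=kp_k+\sum_{j>k}p_j,\qquad I(\hat m)=\sum_j(2j-1)p_j .
$$

One then substitutes the pignistic formula for each $p_j$ and collects the coefficient of each mass $m(A)$. This leads to two estimates,

$$
\sum_{j:\,\omega_j\in A}(2j-1)\ge|A|^2,\qquad\quad k+|\{j>k:\omega_j\in A\}|\ge|A|\quad(\omega_k\in A).
$$

The first, with its equality case, settles expected cardinality. The second settles commonality on singletons. To reach other events, one uses the fact that a consonant commonality function is the minimum of its values on singletons.

The bound $q(\{\omega\})\le\pi(\omega)$ is thus common to both approaches. The simplification lies in comparing $r$ with $\hat r$ before summing. The closed forms, the two estimates and the passage from singletons to events are all replaced by (1) and (2). The equality case needs no further calculation, because the slack in the first inequality of (2) is simply the total share of the sets that contain $\omega_k$ but not all of $B$.

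## 3 The minimum rule

DPS also state a result on combining two possibility measures (DPS Theorem 3.1), which is independent of the theorem proved above. A *specialization* of a bba is obtained by redistributing each mass among the subsets of its focal set. Their statement is that, among the common specializations of two consonant bba's, the minimum rule gives the least committed one for the specialization ordering.

This does not hold as stated. On $\Omega=\{a,b,c\}$, let $m_1$ put mass $\tfrac12$ on each of $\{a,b\}$ and $\Omega$, and let $m_2$ put mass $\tfrac12$ on each of $\{a,c\}$ and $\Omega$. The minimum of the two possibility distributions is $(1,\tfrac12,\tfrac12)$, whose bba $m_{12}$ puts mass $\tfrac12$ on each of $\{a\}$ and $\Omega$. The bba with mass $\tfrac12$ on each of $\{a,b\}$ and $\{a,c\}$ specializes both $m_1$ and $m_2$. It does not specialize $m_{12}$, since it gives no mass to subsets of $\{a\}$.

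No priority is claimed for this remark. See Destercke and Dubois (2011) for a study of the minimum rule in the setting of belief functions.

## 4 Conclusion

On a finite frame, fixing the betting rates bounds each sum of shares $r(B)$ by the smallest rate in $B$. One consonant belief function attains all these bounds at once. Since commonality and expected cardinality are sums of values of $r$, that belief function is least committed in both senses, and the bounds on singletons and pairs already determine it uniquely.
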